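\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Wasserstein Bounds for Offline Reinforcement Learning:\\ A Perspective from Transport and Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

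\begin{document}
\maketitle

\begin{abstract}
In a Lipschitz environment, batch data can be useful without covering the optimal policy. He et al.\ (2025) bound the performance gap of model-based offline reinforcement learning (RL) by the Wasserstein distance between the behavioural and optimal occupancies, plus additive terms that remain when the two coincide. They assume deterministic dynamics and unlimited data. We give a pessimistic algorithm, PMT, that removes the additive terms and both assumptions. For deterministic dynamics, its gap is at most a constant times the average distance from the optimal occupancy to the data, and this constant is exactly optimal. For stochastic dynamics, it keeps the same constant in front of the Wasserstein distance and competes with every way of combining transport with reweighting of the data. Suppose that in dimension $d\ge3$ the optimal occupancy is within distance $w$ of a reweighting that changes the data distribution by $t$ in $L^1$, with density ratio at most $K$. With $n$ samples and noise level $\sigma$, the minimax gap has order
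$w+n^{-1/d}+t\,m^{-1/d}+t\,(\sigma^2/m)^{1/(d+2)}$, where $m=nt/K$,
provided $K\ge4$ and either $t=0$ or $m\ge\log^2(2n)$. PMT attains this rate without knowing $w$, $t$ or $K$.
\end{abstract}

\section{Introduction}
Offline RL learns a policy from transitions collected in advance, so its success depends on where those transitions lie. Most theory measures the quality of the data by a density ratio between the occupancy of a good policy and the data distribution \citep{rashid,xie}. In continuous control this ratio is often infinite: two deterministic policies can follow almost the same path and share no state-action pair. The difficulty is greatest when the data are generated before the task is known.

\citet{he} address it by measuring the data with the Wasserstein distance $W_1$. They analyse MOPO \citep{yu} with a nearest-neighbour model and bound its gap by $2C(W_1+B_{\pi^\beta}+B_{\cA})$. Here $C$ depends on the discount and the Lipschitz constants, and the last two terms are the radii of the data support and of the action space. These terms do not shrink as the data improve. The objective that He et al.\ propose for data generation rests instead on the bound $2CW_1$, which they reach by an unproved approximation. Their theorem also leaves open the effects of transition noise and of a finite sample.

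We study these questions together. There are two ways to relate the data distribution to a target occupancy. One can \emph{transport} mass, which costs a bias proportional to the distance travelled. One can also \emph{reweight} mass, which costs only statistical error but cannot leave the support of the data. We show that a single algorithm pays for the cheapest combination of the two, and that no algorithm can pay less in the worst case.

We make three contributions. First, under the assumptions of He et al.\ we prove the bound $CW_1$, and a stronger one-sided bound in which $C$ cannot be reduced. Nearest-neighbour MOPO does not satisfy these bounds on finite buffers, so the change of algorithm is necessary. Second, we prove a finite-sample bound for stochastic dynamics and any number of buffers, with no coverage assumption and no dependence on the size of the policy class. Third, we prove a matching minimax lower bound, jointly in the transport distance, the amount of reweighting, the sample size, the noise level and the horizon.

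\section{Related work}
\textbf{Offline RL in Lipschitz environments}.
The closest work is \citet{he}. For deterministic systems, \citet{fonteneau} maximize a Lipschitz lower bound on the return. \citet{tang} evaluate a policy by value iteration on Lipschitz envelopes and bound the error by the covering radius of the data in the whole space. Our deterministic upper bound has a short proof in the same spirit, with an average over the target occupancy in place of that radius. Nearest-neighbour methods for stochastic systems appear in \citet{shrestha} and \citet{zhao}. \citet{khan} use smoothness for bandit policy evaluation without overlap.

\textbf{Pessimism and data coverage}.
Maximizing the worst value consistent with the data is an established principle \citep{jiang,xie}. \citet{zanette} impose consistency through test functions and derive a general oracle inequality. PMT follows this template, and Lemma~\ref{lem:reduce} is a version of their argument. \citet{chen} split the target occupancy into an absolutely continuous part and a singular part, and control the latter by a kernel discrepancy. They assume a class containing the density ratio and Bellman residuals in a reproducing kernel Hilbert space. We need neither, and we optimize over all splittings. \citet{rashid} ask for rates that adapt between expert data and exploratory data in tabular problems. Our parameter $t$ plays a similar role. To our knowledge, the joint upper bound in Theorem~\ref{thm:main}(b) and the lower bounds are new.

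\textbf{Statistical tools}.
Testing residuals at many resolutions is a classical device in regression \citep{davies}. Combining transport with changes of mass is the idea of unbalanced optimal transport \citep{liero}. Our proofs adapt the dyadic bound for empirical measures \citep{dudley}, the entropy bound for Lipschitz functions \citep{kt}, and Assouad's method \citep{tsybakov}. We prove the versions we need.

\section{Preliminaries}
Let $M=(\cS,\cA,T,r,p_0,\gamma)$ be a Markov decision process (MDP) with bounded reward and $\gamma\in(0,1)$. Put $c=1/(1-\gamma)$ and $\cX=\cS\times\cA$. The spaces $\cS$ and $\cX$ are bounded Borel subsets of complete separable metric spaces, with distances written $|x-x'|$. Dividing both metrics by a common constant, we take their diameters to be at most $1$.

We write $\mu f=\int f\,d\mu$, $Tv(x)=\int v\,dT(\cdot|x)$ and $f(s,\pi)=\int f(s,a)\,\pi(da|s)$. The Wasserstein distance $W_1(\mu,\nu)$ is the supremum of $\mu f-\nu f$ over $1$-Lipschitz $f$. A stationary policy $\pi$ has value function $V^\pi$, normalized discounted occupancy $\rho^\pi$ on $\cX$, and return $\eta(\pi)=p_0V^\pi=c\,\rho^\pi r$. Every bounded measurable $V$ on $\cS$ satisfies the flow equation
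\begin{equation}\label{eq:flow}
\rho^\pi V=(1-\gamma)\,p_0V+\gamma\,\rho^\pi TV.
\end{equation}

As in \citet{he}, the learner knows every component of $M$ except $T$. It does not know the behavioural policies. It receives buffers $\cD_1,\dots,\cD_N$ of transitions $(x_i,s_i')$ and returns a policy from a given class $\Pi$, which may consist of all stationary policies. We denote a best policy in $\Pi$ by $\pi^*$, and the set of state-action pairs in all buffers by $\cD$.

\section{PMT: Pessimism with Multiscale Tests}
We begin with the result to be improved. Let $L_T$ and $L_r$ be the Lipschitz constants of the dynamics and of the value functions, and set
\[
C=2c\gamma L_rL_T.
\]
\citet{he} work on bounded Euclidean sets with deterministic $T$, and identify the empirical distribution of the data with the behavioural occupancy $\rho^\beta$. Their main theorem states that MOPO with a nearest-neighbour model $\hat T$ satisfies
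\begin{equation}\label{eq:he}
\begin{split}
\eta(\pi^*)-\eta(\hat\pi_{\rm MOPO})&\le C\big(W_1(\rho^{\pi^*},\rho^{\pi^*}_{\hat T})+W_1(\rho^\beta,\rho^{\pi^*})\big)\\
&\le2C\big(W_1(\rho^\beta,\rho^{\pi^*})+B_{\pi^\beta}+B_{\cA}\big),
\end{split}
\end{equation}
where $\rho^{\pi^*}_{\hat T}$ is the occupancy under $\hat T$. For one behavioural policy, and for a mixture $\rho^\beta$ of occupancies $\rho^\beta_k$, they then propose the approximate bounds (their Equations 8 and 9)
\begin{equation}\label{eq:heur}
2C\,W_1(\rho^\beta,\rho^{\pi^*})\qquad\text{and}\qquad C\big(W_1(\rho^\beta,\rho^{\pi^*})+\min_kW_1(\rho^\beta_k,\rho^{\pi^*})\big).
\end{equation}
The extra terms in \eqref{eq:he} arise because errors are averaged along trajectories of the model. We will average them along true trajectories.

\subsection{From batch data to performance by transport and reweighting}
The first assumption is the Lipschitz condition of He et al., extended to stochastic dynamics and to a general class $\Pi$. The second is used only for random samples.

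\begin{assumption}\label{ass:lip}
There are $L_T,L_r>0$ such that $W_1(T(\cdot|x),T(\cdot|x'))\le L_T|x-x'|$ for all $x,x'$, and $V^\pi$ is $L_r$-Lipschitz for every $\pi\in\Pi$.
\end{assumption}

\begin{assumption}\label{ass:stat}
There are $d>2$, $\kappa\ge1$ and $\sigma\in[0,1]$ with the following properties. For each $h\in(0,1]$, both $\cS$ and $\cX$ have Borel partitions into at most $\kappa h^{-d}$ cells of diameter at most $h$. The support of each $T(\cdot|x)$ has diameter at most $\sigma$. Buffer $\cD_k$ consists of $n\ge2$ independent transitions with $x_i\sim\mu_k$ and $s_i'\sim T(\cdot|x_i)$.
\end{assumption}

The distributions $\mu_k$ are arbitrary, and $\sigma=1$ places no restriction on the noise.

\begin{definition}\label{def:cand}
A \emph{candidate} for $\pi$ is a pair consisting of an $L_r$-Lipschitz $V:\cS\to\R$ and an $L_rL_T$-Lipschitz $g:\cX\to\R$ such that, for all $s$ and $x$,
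\[
V(s)=r(s,\pi)+\gamma g(s,\pi),\qquad|g(x)-V(s)|\le L_r.
\]
Its \emph{residual} on a buffer is the vector with entries $e_i=(V(s_i')-g(x_i))/L_r$.
\end{definition}

The function $g$ models the expected next value. By Assumption~\ref{ass:lip}, $(V^\pi,TV^\pi)$ is a candidate for each $\pi\in\Pi$. We \emph{accept} a candidate if, for every $k$, its residual on $\cD_k$ lies in a test set $\cN_k$. For deterministic dynamics we take $\cN_k=\{0\}$.

Under Assumption~\ref{ass:stat}, put
\[
h_j=2^{-j},\qquad M_j=\kappa2^{jd},\qquad\ell=\log(2Nn),\qquad A_0=4+\frac{2\sqrt\kappa}{1-2^{1-d/2}}.
\]
Fix a partition of $\cX$ as in that assumption for each $h_j$. On a given buffer, let $P_j:\R^n\to\R^n$ replace entry $i$ by the average of the entries whose sample points share a cell with $x_i$. Write $\|e\|_n^2=\frac1n\sum_ie_i^2$. Then $\cN_k$ is the set of $e\in\R^n$ satisfying
\begin{align}
\|e\|_\infty&\le\sigma,\label{eq:t0}\\
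\Big|\frac1n\sum_ie_i\Big|&\le A_0n^{-1/d}+\sigma\sqrt{\ell/n},\label{eq:t1}\\
\min_{\|o\|_\infty\le6h_j}\|P_j(e-o)\|_n&\le\sigma\sqrt{(5M_j+\ell)/n}\qquad\text{for all }j\ge0.\label{eq:t2}
\end{align}
This set is convex and symmetric, and equals $\{0\}$ when $\sigma=0$.

Let $\underline\eta(\pi)$ be the infimum of $p_0V$ over the accepted candidates for $\pi$, or over all candidates for $\pi$ if none is accepted. PMT returns $\hat\pi\in\arg\max_{\pi\in\Pi}\underline\eta(\pi)$. We assume a measurable choice of maximizer. An $\epsilon$-maximizer adds $\epsilon$ to the bounds.

\begin{definition}\label{def:cost}
Let $\nu$ be a probability measure with density $1+\varphi$ with respect to $\mu$, where $\mu\varphi^2<\infty$. Put $t_\nu=\mu|\varphi|$ and $m_\nu=nt_\nu^2/\mu\varphi^2$. The \emph{reweighting cost} is
\[
\cE(\nu,\mu)=t_\nu\Big[m_\nu^{-1/d}+(\sigma^2/m_\nu)^{1/(d+2)}+\sigma\sqrt{\ell/m_\nu}\Big],\qquad\cE(\mu,\mu)=0.
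\]
\end{definition}

Thus $t_\nu$ is the amount of mass that is reweighted, and $m_\nu$ is the effective number of samples on that mass.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:lip} holds. Let $\hat\pi$ be the output of PMT and let $\pi\in\Pi$.

(a) If $T$ is deterministic and $\cD$ is any nonempty set, finite or infinite, then
\begin{equation}\label{eq:det}
\eta(\pi)-\eta(\hat\pi)\le C\,\E_{x\sim\rho^\pi}\dist(x,\cD)\le C\,W_1(\rho^\pi,\nu)
\end{equation}
for every distribution $\nu$ on the closure of $\cD$.

(b) Suppose Assumption~\ref{ass:stat} holds. For every fixed probability vector $\lambda\in\R^N$ and all fixed distributions $\nu_k$ with square-integrable densities with respect to $\mu_k$,
\begin{equation}\label{eq:sto}
\E\big[\eta(\pi)-\eta(\hat\pi)\big]\le C\,W_1\Big(\rho^\pi,\sum_k\lambda_k\nu_k\Big)+AC'\Big(n^{-1/d}+\sigma\sqrt{\frac\ell n}+\sum_k\lambda_k\cE(\nu_k,\mu_k)\Big),
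\end{equation}
where $C'=2c\gamma L_r\max\{1,L_T\}$ and $A$ depends only on $\kappa$ and $d$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The evaluation error of a candidate is proportional to the integral of the Lipschitz function $TV-g$ against $\rho^\pi$. Replacing $\rho^\pi$ by $\nu$ costs the Wasserstein term. We then write $\nu=\mu+(\nu-\mu)$. Test \eqref{eq:t1} controls the integral against $\mu$, over which the noise averages out. Tests \eqref{eq:t2} control the integral against $\nu-\mu$, at a scale that only the analysis has to choose.

\paragraph{Interpretation:}
In the setting of He et al., $\rho^\beta$ and every $\rho_k^\beta$ are admissible choices of $\nu$ in \eqref{eq:det}. Part (a) therefore deletes the model-occupancy term from the first line of \eqref{eq:he}, and its bound is at most half of either expression in \eqref{eq:heur}. It also cannot increase when data are added.

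Taking $\nu_k=\mu_k$ in part (b) gives $C$ times the distance from $\rho^\pi$ to the convex hull of the data distributions, plus a term of order $n^{-1/d}$ for fixed $N$. This rate is faster than the rate $n^{-1/(d+2)}$ at which a noisy Lipschitz function can be estimated \citep{stone}. So the policy can be more accurate than the model. At the other extreme, if $\rho^\pi\le K\mu_1$, taking $\lambda_1=1$ and $\nu_1=\rho^\pi$ removes the Wasserstein term. The algorithm uses neither $\lambda$ nor the $\nu_k$, so it obtains the best of these choices and of all intermediate ones.

The theorem also applies when values are only H\"older, as happens under expanding dynamics \citep{maran}. Suppose $T$ is $L_T$-Lipschitz and, for all $\pi\in\Pi$, the reward $r(\cdot,\pi)$ is $L_0$-Lipschitz and the state-to-state kernel is $L_1$-Lipschitz. Choose $\alpha\in(0,1]$ with $\gamma L_1^\alpha<1$. Jensen's inequality applied to couplings shows that an $L$-Lipschitz kernel is $L^\alpha$-Lipschitz for the metrics $|x-x'|^\alpha$. Summing the series for $V^\pi$ gives Assumption~\ref{ass:lip} in those metrics, with $L_r=L_0/(1-\gamma L_1^\alpha)$. The parameters $L_T,d,\sigma$ become $L_T^\alpha,d/\alpha,\sigma^\alpha$.

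\subsection{The minimal worst-case regret of any learner}
We now show that Theorem~\ref{thm:main} is sharp. Learners may be randomized and may know all the parameters. The first result concerns the constant.

\begin{theorem}\label{thm:const}
Fix $\gamma,L_r,L_T$. Consider finite deterministic MDPs in Euclidean space that satisfy Assumption~\ref{ass:lip} with $\Pi$ the class of all stationary policies.

(a) If a learner has expected gap at most $C_0\,\E_{\rho^{\pi^*}}\dist(x,\cD)$ for every such MDP, every dataset and every optimal $\pi^*$, then $C_0\ge C$.

(b) If instead it has expected gap at most $C_0W_1(\rho^\beta,\rho^{\pi^*})$ whenever $\cD$ is the support of an occupancy $\rho^\beta$, then $C_0\ge C\max\{\frac12,\frac1{1+\gamma L_T}\}$.
\end{theorem}

The second result concerns the rate. Fix $\gamma$, $L_r$, $L_T\ge1$, $\sigma\in[0,1]$, $\kappa\ge36$ and an integer $d\ge3$. For $w,t\in[0,1]$ and $K\ge4$, let $\mathfrak M(w,t,K)$ be the class of problems $(M,\Pi,\pi^\beta)$ that satisfy Assumptions~\ref{ass:lip} and~\ref{ass:stat} with $N=1$ and $\mu_1=\rho^\beta$, and for which some $\pi^*$ and some distribution $\nu$ satisfy
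\begin{equation}\label{eq:class}
W_1(\rho^{\pi^*},\nu)\le w,\qquad\|\nu-\rho^\beta\|_1\le t,\qquad\nu\le K\rho^\beta.
\end{equation}
The case $t=0$ is the Wasserstein condition of He et al. The case $w=0$ is a single-policy coverage condition. Put $m=nt/K$ and
\[
\Psi=w+n^{-1/d}+t\,m^{-1/d}+t\,(\sigma^2/m)^{1/(d+2)},
\]
where the last two terms are zero if $t=0$.

\begin{theorem}\label{thm:rate}
Suppose $t=0$ or $m\ge\log^2(2n)$. There are $a>0$, depending only on $d$, and $A'$, depending only on $\kappa$ and $d$, such that
\[
a\,c\gamma L_r\,\Psi\ \le\ \inf_{\hat\pi}\ \sup_{\mathfrak M(w,t,K)}\E\big[\eta(\pi^*)-\eta(\hat\pi)\big]\ \le\ A'L_T\,c\gamma L_r\,\Psi.
\]
The infimum is over learners with output in $\Pi$, and PMT attains the upper bound. With the factor $c$ deleted, the lower bound holds already for finite MDPs in which $\Pi$ contains all stationary policies.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. Noise appears in $\Psi$ only together with $t$. Stochastic dynamics therefore have the same minimax order as deterministic dynamics when the data need no reweighting.

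\subsection{Practical implementation}
Algorithm~\ref{alg} summarizes the method. Test \eqref{eq:t2} follows from \eqref{eq:t0} once $M_j\ge n$, so only $O(\log n)$ scales are needed. On finite spaces, evaluating one policy is a finite convex program.

\begin{algorithm}[ht]
\caption{Pessimism with multiscale tests}\label{alg}
\textbf{Require:} Buffers $\cD_1,\dots,\cD_N$, class $\Pi$, constants $L_r,L_T,\sigma,\kappa,d$.
\begin{algorithmic}[1]
\State Build the set $\cN_k$ for each buffer from \eqref{eq:t0}--\eqref{eq:t2}.
\State Receive the reward $r$ of the task.
\State Score a policy by the smallest $p_0V$ among its accepted candidates, or among all its candidates if none is accepted.
\State Return the policy in $\Pi$ with the highest score.
\end{algorithmic}
\end{algorithm}

For deterministic dynamics, the search over policies can be replaced by a value iteration on Lipschitz envelopes, similar to that of \citet{tang}. Define
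\begin{align*}
g_V(x)&=\max_i\big\{V(s_i')-L_rL_T|x-x_i|\big\},\\
(\mathcal BV)(s)&=\max_{\bar s,a}\big\{r(\bar s,a)+\gamma g_V(\bar s,a)-L_r|s-\bar s|\big\}.
\end{align*}
Unlike nearest-neighbour MOPO, this planner may use any stored transition and may move to any state, paying for the distance in both cases.

\begin{proposition}\label{prop:vi}
Let $\cS$ and $\cA$ be finite, let $T$ be deterministic, and let Assumption~\ref{ass:lip} hold for all stationary policies. Then $\mathcal B$ is a $\gamma$-contraction. If $U$ is its fixed point, any deterministic policy $\hat\pi$ that is greedy for $r+\gamma g_U$ satisfies \eqref{eq:det}.
\end{proposition}

The proof is in Appendix~\ref{app:vi}.

\section{An example separating PMT from MOPO}
A better analysis of nearest-neighbour MOPO could not give Theorem~\ref{thm:main}(a). Recall that MOPO maximizes the return of the reward $r-\gamma u$ under $\hat T$. We allow any penalty $u\ge L_r|\hat T-T|$ that vanishes on $\cD$. This includes the exact model error and the bound $L_rL_T\dist(\cdot,\cD)$. For readability, the example is not rescaled to unit diameter.

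\begin{proposition}\label{prop:mopo}
Let $\gamma=\frac12$, $L_r=1$ and $L_T=3$. For each $J\ge1$ there are a deterministic MDP on $\cS=[0,3]\cup\{10\}$ and $\cA=\{0,1\}$, satisfying Assumption~\ref{ass:lip} for all policies, and a finite buffer with empirical distribution $\hat\rho$, such that $W_1(\hat\rho,\rho^{\pi^*})\le4^{-J}$ and MOPO has gap $2^{-J-3}$.
\end{proposition}

\begin{proof}
The initial state is $10$. Set $T(10,a)=3a$, and $T(y,a)=3\min\{y,1\}$ for $y\in[0,3]$. The only nonzero reward is $r(10,0)=2^{-J-3}$. Then $T$ is $3$-Lipschitz. Every value function vanishes on $[0,3]$ and is $1$-Lipschitz. Always playing $0$ is optimal, with occupancy $\frac12\delta_{(10,0)}+\frac12\delta_{(0,0)}$.

Store the transitions from $(10,0)$, $(10,1)$, $(3,0)$ and $(z_j,0)$, where $z_j=4^{j-J}$ for $0\le j\le J$. Repeat $(10,0)$ and $(z_0,0)$ equally often. As the number of repetitions grows, $W_1(\hat\rho,\rho^{\pi^*})$ tends to $z_0/2$, so it is eventually at most $4^{-J}$.

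Among the stored states, $z_0$ is nearest to $0$, and $z_{j+1}$ is nearest to $3z_j$ for $j<J$. After the initial action $0$, the model therefore visits $0,3z_0,3z_1,\dots$, whatever the later actions are. At time $J+1$ it is at $3/4$, where it predicts $3$ and the true next state is $9/4$. The penalized return is at most $2^{-J-3}-\frac34\,2^{-J-2}<0$. Playing $1$ and then always $0$ has penalized return $0$. So MOPO starts with action $1$ and loses the reward.
\end{proof}

On these buffers MOPO loses at least $\sqrt{W_1}/8$, while PMT loses at most $6W_1$.

\section{Discussion}
\subsection{Limitations}
PMT needs valid constants in its two assumptions, and we give no efficient search over $\Pi$ beyond Proposition~\ref{prop:vi}. The stochastic bound uses independent transitions and $d>2$. Theorem~\ref{thm:rate} leaves a factor $L_T$ between its two sides, and a further factor $c$ if $\Pi$ is required to contain all policies. Proposition~\ref{prop:mopo} concerns finite buffers. It does not decide whether MOPO satisfies \eqref{eq:heur} when the data distribution is exactly an occupancy. We report no experiments and make no claim about neural models.

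\subsection{Societal impact}
This work is theoretical. Its guarantees concern expected return and can fail if the Lipschitz constants are underestimated, so they do not certify the safety of a deployed system.

\subsection{Conclusion}
The performance gap of offline RL in a Lipschitz environment can be bounded by the distance between the data and the optimal occupancy, with no terms for the radii of the data or the action space. With noise and finite samples, the minimax gap is determined by how far mass must be transported and how much must be reweighted. For task-agnostic data generation, it suffices that some mixture of the behavioural occupancies be close to the optimal one. No single behavioural policy has to be close to it.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}
\subsection{Reduction to Lipschitz functions}
For $v:\cS\to\R$, define its noise vector on a buffer by $\xi_i(v)=v(s_i')-Tv(x_i)$. Let $\cG$ be the event that, for every $k$ and every $1$-Lipschitz $v$, the noise vector of $v$ on $\cD_k$ lies in $\cN_k$. Let $\cF$ be the set of $L_T$-Lipschitz functions $f:\cX\to[-\frac12,\frac12]$ whose vector of values on $\cD_k$ lies in $\cN_k$ for every $k$.

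\begin{lemma}\label{lem:reduce}
For every $\pi\in\Pi$ we have $\eta(\pi)-\eta(\hat\pi)\le2c\gamma L_r$. On $\cG$,
\[
\eta(\pi)-\eta(\hat\pi)\le2c\gamma L_r\sup_{f\in\cF}\rho^\pi f.
\]
\end{lemma}

\begin{proof}
Let $(V,g)$ be a candidate for $\pi$ and put $f=(TV-g)/(2L_r)$. By Assumption~\ref{ass:lip} and Definition~\ref{def:cand}, $f$ is $L_T$-Lipschitz and $|f|\le\frac12$. Comparing $\rho^\pi V=\rho^\pi r+\gamma\rho^\pi g$ with \eqref{eq:flow} gives
\begin{equation}\label{eq:tele}
\eta(\pi)-p_0V=2c\gamma L_r\,\rho^\pi f.
\end{equation}
Hence $|\eta-\underline\eta|\le c\gamma L_r$ on $\Pi$, which proves the first claim.

Now assume $\cG$. For each $\pi'\in\Pi$, the candidate $(V^{\pi'},TV^{\pi'})$ has residual $\xi(V^{\pi'}/L_r)$, so it is accepted. Thus every policy has an accepted candidate, and $\eta(\hat\pi)\ge\underline\eta(\hat\pi)\ge\underline\eta(\pi)$. If a candidate $(V,g)$ for $\pi$ is accepted and has residual $e$ on $\cD_k$, then the values of $f$ on $\cD_k$ form the vector $\frac12(e-\xi(V/L_r))$. This vector lies in $\cN_k$ by convexity and symmetry. So $f\in\cF$, and \eqref{eq:tele} gives the second claim.
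\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
All noise vectors vanish, so $\cG$ holds. Each $f\in\cF$ vanishes on $\cD$, so $f\le L_T\dist(\cdot,\cD)$. Lemma~\ref{lem:reduce} gives the first inequality. The second holds because $\dist(\cdot,\cD)$ is $1$-Lipschitz and has integral zero under $\nu$.
\end{proof}

\subsection{Concentration}
Assumption~\ref{ass:stat} is in force for the rest of this appendix.

\begin{lemma}\label{lem:emp}
Let $(Y_i,\varphi_i)$, $i\le n$, be independent pairs, with the $Y_i$ all in $\cS$ or all in $\cX$ and the $\varphi_i$ real. Suppose $t,m>0$ satisfy $\frac1n\sum_i\E|\varphi_i|\le t$ and $\frac1{n^2}\sum_i\E\varphi_i^2\le t^2/m$. Then
\[
\E\sup_f\Big|\frac1n\sum_i\big(\varphi_if(Y_i)-\E[\varphi_if(Y_i)]\big)\Big|\le A_0\,t\,m^{-1/d},
\]
where $f$ ranges over the $1$-Lipschitz functions with $|f|\le1$.
\end{lemma}

\begin{proof}
The left side is at most $2t$, so assume $m\ge1$. Choose $J\ge0$ with $m^{-1/d}\le h_J<2m^{-1/d}$. For each $j\le J$, take a partition at scale $h_j$ and a representative point in each cell. Let $q_J(y)$ represent the level-$J$ cell of $y$. Recursively, let $q_{j-1}(y)$ represent the level-$(j-1)$ cell of $q_j(y)$. Then
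\[
f=f\circ q_0+\sum_{j=1}^J(f\circ q_j-f\circ q_{j-1})+(f-f\circ q_J).
\]
The last term is bounded by $h_J$ and contributes at most $2th_J$. For $0\le j\le J$, the level-$j$ term is a function of $q_j$ bounded by $2h_j$. Since $q_j$ takes at most $M_j$ values, independence and Cauchy--Schwarz bound its contribution by
\[
2h_j\sum_y\Big(\frac1{n^2}\sum_i\E\big[\varphi_i^2\mathbf 1\{q_j(Y_i)=y\}\big]\Big)^{1/2}\le2h_j\,t\sqrt{M_j/m}=2t\sqrt{\kappa/m}\;h_j^{1-d/2}.
\]
As $d>2$, we have $\sum_{j\le J}h_j^{1-d/2}\le m^{1/2-1/d}/(1-2^{1-d/2})$. Adding the contributions proves the claim.
\end{proof}

\begin{lemma}\label{lem:net}
Fix $s_*\in\cS$. For each $J\ge0$, the set of $1$-Lipschitz functions with $v(s_*)=0$ contains a $3h_J$-net in the supremum norm of size at most $e^{3M_J}$.
\end{lemma}

\begin{proof}
Take $h_j$-nets $\cS_j$ of $\cS$ with $|\cS_j|\le M_j$ and $\cS_0=\{s_*\}$. Record the integers $\lfloor2^jv(y)\rfloor$ for $y\in\cS_j$ and $j\le J$. For $j\ge1$, each $y\in\cS_j$ is within $2h_j$ of some point of $\cS_{j-1}$. If that point has recorded integer $k$, then $2^jv(y)\in[2k-2,2k+4)$, which leaves six possibilities. Since $\sum_{j\le J}M_j\le\frac43M_J$, there are at most $6^{4M_J/3}\le e^{3M_J}$ records. Two functions with the same record differ by at most $h_J$ on $\cS_J$, and hence by at most $3h_J$ everywhere. Keep one function per record.
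\end{proof}

\begin{lemma}\label{lem:good}
$\Pr(\cG)\ge1-1/n$.
\end{lemma}

\begin{proof}
The case $\sigma=0$ is immediate. Otherwise fix a buffer and condition on its $x_i$. Adding a constant to $v$ does not change $\xi(v)$, so we consider $1$-Lipschitz $v$ with $v(s_*)=0$. The $\xi_i(v)$ are independent and centred, and each ranges over an interval of length at most $\sigma$. Almost surely each $s_i'$ lies in the support of $T(\cdot|x_i)$, and then \eqref{eq:t0} holds for all $v$.

By Lemma~\ref{lem:emp} with $Y_i=s_i'$, $\varphi_i=t=1$ and $m=n$, the variable $\sup_v|\frac1n\sum_i\xi_i(v)|$ has mean at most $A_0n^{-1/d}$. Changing one $s_i'$ changes it by at most $\sigma/n$. By McDiarmid's inequality, \eqref{eq:t1} holds for all $v$ except with probability $e^{-2\ell}$.

For \eqref{eq:t2}, first fix $j$ and $v$. For a cell $Q$ containing $n_Q\ge1$ sample points, put $Z_Q=n_Q^{-1/2}\sum_{i:x_i\in Q}\xi_i(v)$. The $Z_Q$ are independent, and $n\|P_j\xi(v)\|_n^2=\sum_QZ_Q^2$. Hoeffding's lemma gives $\E e^{yZ_Q}\le e^{y^2\sigma^2/8}$ for all real $y$. With $\zeta$ an independent standard normal variable,
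\[
\E e^{Z_Q^2/\sigma^2}=\E e^{\sqrt2\zeta Z_Q/\sigma}\le\E e^{\zeta^2/4}=\sqrt2.
\]
Markov's inequality now yields
\[
\Pr\big(n\|P_j\xi(v)\|_n^2>\sigma^2(5M_j+\ell)\big)\le2^{M_j/2}e^{-5M_j-\ell}.
\]
Take a union bound over the net of Lemma~\ref{lem:net} at level $j$, and then over $j$. Since $M_j\ge4^j$, the total probability is at most $\sum_je^{-M_j-\ell}\le e^{-\ell}$. Any $v$ is within $3h_j$ of a net element $v'$, and $o=\xi(v)-\xi(v')$ satisfies $\|o\|_\infty\le6h_j$. Outside the exceptional event, \eqref{eq:t2} therefore holds for all $v$.

Summing over buffers bounds the failure probability by $2Ne^{-\ell}=1/n$.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $f\in\cF$,
\[
\rho^\pi f\le L_TW_1\Big(\rho^\pi,\sum_k\lambda_k\nu_k\Big)+\sum_k\lambda_k\,\nu_kf.
\]
Suprema of integrals over $\cF$ are nonnegative because $0\in\cF$. By Lemmas~\ref{lem:reduce} and~\ref{lem:good}, the complement of $\cG$ contributes at most $2c\gamma L_r/n\le C'n^{-1/d}$ to the expected gap. Put $\Lambda=\max\{1,L_T\}$. It remains to prove, for one buffer with the index $k$ dropped, that
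\begin{equation}\label{eq:goal}
\E\sup_{f\in\cF}\nu f\le A_1\Lambda\big(n^{-1/d}+\sigma\sqrt{\ell/n}+\cE(\nu,\mu)\big),
\end{equation}
where $A_1$ depends only on $\kappa$ and $d$.

Write $\nu f=\mu f+\mu(\varphi f)$. Lemma~\ref{lem:emp} applied to $f/\Lambda$, together with \eqref{eq:t1}, gives
\[
\E\sup_{f\in\cF}\mu f\le(\Lambda+1)A_0n^{-1/d}+\sigma\sqrt{\ell/n}.
\]
This settles the case $\nu=\mu$. Otherwise let $\langle\varphi,f\rangle_n=\frac1n\sum_i\varphi(x_i)f(x_i)$. Lemma~\ref{lem:emp} with $\varphi_i=\varphi(x_i)$ gives
\[
\E\sup_{f\in\cF}\mu(\varphi f)\le\Lambda A_0t_\nu m_\nu^{-1/d}+R,\qquad R=\E\sup_{f\in\cF}\langle\varphi,f\rangle_n.
\]
Put $\omega=(\sigma^2/m_\nu)^{1/(d+2)}$. If $\omega=0$, then $R=0$ by \eqref{eq:t0}. If $\omega>1$, then $R\le t_\nu/2\le t_\nu\omega$. In the remaining case choose $j\ge0$ with $\omega\le h_j<2\omega$. Identify $f\in\cF$ with its vector of values, take $o$ from \eqref{eq:t2}, and write
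\[
f=(f-P_jf)+P_jo+P_j(f-o).
\]
The first two vectors have supremum norm at most $L_Th_j$ and $6h_j$. Hence
\[
\langle\varphi,f\rangle_n\le(L_T+6)h_j\cdot\frac1n\sum_i|\varphi(x_i)|+\|\varphi\|_n\,\sigma\sqrt{(5M_j+\ell)/n}.
\]
The right side does not depend on $f$. We have $\E\|\varphi\|_n\le(\mu\varphi^2)^{1/2}=t_\nu\sqrt{n/m_\nu}$. Also $M_j\le\kappa\omega^{-d}$, so $\sigma\sqrt{M_j/m_\nu}\le\sqrt\kappa\,\omega$. Therefore
\[
R\le t_\nu\Big[\big(2L_T+12+\sqrt{5\kappa}\big)\omega+\sigma\sqrt{\ell/m_\nu}\Big].
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:const} and~\ref{thm:rate}}\label{app:lower}
\subsection{The constant}
Let $\tau=1/(8\max\{1,L_T\})$ and $\delta\in(0,1)$. The actions are $0$ and $\tau$. The states are the initial state $s_0=\frac12$ and the outcomes $y\in\{0,\pm L_T\tau\}$. For $\theta\in\{-1,0,1\}$ define
\[
T_\theta(s_0,a)=\theta L_Ta,\qquad T_\theta(y,a)=0,\qquad r(s_0,a)=(1-\delta)\gamma L_rL_Ta,\qquad r(y,a)=L_ry.
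\]
Each outcome is at distance at least $\frac38$ from $s_0$, so $T_\theta$ is $L_T$-Lipschitz. Every policy has $V^\pi(y)=L_ry$ and $|V^\pi(s_0)|\le L_r/4$, so $V^\pi$ is $L_r$-Lipschitz. Starting with action $0$ returns $0$. Starting with action $\tau$ returns $(1-\delta+\theta)\gamma L_rL_T\tau$.

Let $\pi^\beta$ always play $0$. In part (a), let $\cD$ consist of all pairs with action $0$. In part (b), let $\cD$ be the support of $\rho^\beta$. In both parts the data do not depend on $\theta$. For $\theta=-1$, the policy $\pi^\beta$ is optimal and the promised bound is zero. The learner must therefore play $0$ at $s_0$ almost surely, and it does the same for every $\theta$.

For $\theta\in\{0,1\}$, let $\pi^*$ play $\tau$ at $s_0$ and $0$ elsewhere. The learner's gap is $(1-\delta+\theta)\gamma L_rL_T\tau$. In part (a), $\E_{\rho^{\pi^*}}\dist(x,\cD)=\tau/c$, so $\theta=1$ gives $C_0\ge(1-\delta/2)C$. In part (b), coupling the two trajectories at equal times gives $W_1(\rho^\beta,\rho^{\pi^*})\le(1+\theta\gamma L_T)\tau/c$. Hence
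\[
C_0\ge\frac{1-\delta+\theta}{2(1+\theta\gamma L_T)}\,C\qquad\text{for }\theta=0,1.
\]
Letting $\delta\to0$ proves Theorem~\ref{thm:const}.\qed

\subsection{The upper bound on the rate}
Take $\nu$ from \eqref{eq:class}. Then $t_\nu\le t$ and $|\varphi|\le K$, so $m_\nu\ge nt_\nu/K$ if $t_\nu>0$. For each exponent $q\in\{\frac1d,\frac1{d+2},\frac12\}$,
\[
t_\nu m_\nu^{-q}\le t_\nu^{1-q}(K/n)^q\le t\,m^{-q}.
\]
Here $\ell=\log(2n)\ge1$. If $m\ge\ell^2$, then $m/\sigma^2\ge\ell^{(d+2)/d}$ for $\sigma\in(0,1]$, which is equivalent to $\sigma\sqrt{\ell/m}\le(\sigma^2/m)^{1/(d+2)}$. Also $\sqrt{\ell/n}$ is at most a constant times $n^{-1/d}$. Since $C'=C$, Theorem~\ref{thm:main}(b) gives the upper bound in Theorem~\ref{thm:rate}.

\subsection{The lower bound when all policies are allowed}\label{app:all}
\paragraph{Construction.}
We use Euclidean distances. The parameters are an integer $k\ge1$ and numbers $p\in(0,1]$, $\tau\in(0,\frac14]$ and $\epsilon\in(0,\tau/2]$. Put $h=1/(4\sqrt d\,k)$ and $\cZ=\{0,h,\dots,(k-1)h\}^d$. If $k>1$, we also require $\epsilon\le h/2$.

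The states are the \emph{contexts} $z\in\cZ$, placed at $(z,\frac14,0)\in\R^{d+2}$, and the \emph{outcomes} $y\in\cY$, placed at $(0,0,y)$. In the deterministic version $\cY=\{0,\pm\epsilon\}$. In the noisy version $\cY=\{\pm\sigma/8\}$, and we require $\epsilon\le\sigma/16$. The actions are $b\tau$ with $b\in\{-1,0,1\}$. The initial state is uniform on $\cZ$ with probability $p$, and uniform on $\cY$ otherwise.

An outcome $y$ is absorbing and has reward $(1-\gamma)L_ry$. Contexts have reward $0$. The unknown parameter is $\theta\in\{\pm1\}^{\cZ}$. From $(z,b\tau)$, the next state is an outcome with mean $b\theta_z\epsilon$. It equals this mean in the deterministic version, and the mean determines its law in the noisy version.

\paragraph{The assumptions hold.}
Two distinct context-action pairs are at distance at least $2\epsilon$, and their next-state laws are within $2\epsilon$ in $W_1$. A context and an outcome are at distance at least $\frac14$, while $\cY$ has diameter at most $\frac14$. Outcomes map to themselves. Thus $T$ is $1$-Lipschitz.

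Every policy has $V^\pi(y)=L_ry$ and $|V^\pi(z)|\le L_r\epsilon$. Since $\epsilon\le\frac18$ and $|y|\le\frac18$, the same distances show that $V^\pi$ is $L_r$-Lipschitz.

The diameter of $\cX$ is at most $\frac58$. The grid $\cZ$ lies in a cube of diameter $\frac14$. For $h'\in(0,1]$, this cube splits into $\lceil1/(4h')\rceil^d\le(h')^{-d}$ cells of diameter at most $h'$. The set $\cX$ consists of three copies of the grid and at most nine further points, so $\kappa=12$ suffices. Each transition law has support of diameter at most $\sigma$.

\paragraph{Reduction to testing.}
Let $b_z(\pi)\in[-1,1]$ be the mean of $b$ under $\pi$ at context $z$. Then
\begin{equation}\label{eq:ret}
\eta(\pi)=\gamma L_r\epsilon p\cdot\frac1{|\cZ|}\sum_z\theta_zb_z(\pi).
\end{equation}
The optimal policy $\pi^*$ plays $b=\theta_z$ at $z$. At outcomes, both $\pi^*$ and the behavioural policies below play $0$.

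Suppose that flipping any one coordinate of any $\theta$ changes the law of the dataset by at most $\frac12$ in total variation. For uniformly random $\theta$, every learner then has $\E[\theta_zb_z(\hat\pi)]\le\frac12$ for each $z$. So for some $\theta$,
\begin{equation}\label{eq:assouad}
\E[\eta(\pi^*)-\eta(\hat\pi)]\ge\gamma L_r\epsilon p/2.
\end{equation}
We verify this condition and \eqref{eq:class} in four cases. The symbol $\gtrsim$ hides a positive constant depending only on $d$.

\paragraph{Case 1: transport ($w>0$).}
Use the deterministic version with $k=p=1$, $\tau=w/4$ and $\epsilon=w/8$. Let $\pi^\beta$ always play $0$. Then $W_1(\rho^{\pi^*},\rho^\beta)\le\tau+\epsilon\le w$, so $\nu=\rho^\beta$ satisfies \eqref{eq:class}. The data do not depend on $\theta$, and $\epsilon p\gtrsim w$.

\paragraph{Case 2: expert data.}
Use the deterministic version with $p=1$, $\tau=\frac14$, $k=\lceil(2n)^{1/d}\rceil$ and $\epsilon=h/2$. Let $\pi^\beta=\pi^*$ and $\nu=\rho^\beta$. The outcome is always $\epsilon$. Flipping $\theta_z$ therefore affects only samples at context $z$. Such a sample occurs with probability at most $n/|\cZ|\le\frac12$. Here $\epsilon p\gtrsim n^{-1/d}$.

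\medskip
In the last two cases $t>0$, so $m\ge1$. Put $p=t/4$ and $\tau=\frac14$. At each context, let $\pi^\beta$ play each of $b=\pm1$ with probability $2/K$, and $b=0$ otherwise. The trajectory law of $\pi^*$ is at most $K/2$ times that of $\pi^\beta$, and the two agree unless the initial state is a context. Thus $\rho^{\pi^*}\le\frac K2\rho^\beta$ and $\|\rho^{\pi^*}-\rho^\beta\|_1\le2p$, so $\nu=\rho^{\pi^*}$ satisfies \eqref{eq:class}.

By symmetry, $\rho^\beta$ does not depend on $\theta$. Flipping $\theta_z$ changes only the next-state law of samples at $(z,\pm\tau)$. The expected number of these samples is at most $n\cdot\frac p{|\cZ|}\cdot\frac4K=m/|\cZ|$.

\paragraph{Case 3: reweighting without noise.}
Use the deterministic version with $k=\lceil(2m)^{1/d}\rceil$ and $\epsilon=h/2$. The total variation is at most $m/|\cZ|\le\frac12$, and $\epsilon p\gtrsim t\,m^{-1/d}$.

\paragraph{Case 4: reweighting with noise.}
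Put $\omega=(\sigma^2/m)^{1/(d+2)}$. If $\sigma\le m^{-1/d}$, then $\omega\le m^{-1/d}$ and Case 3 suffices. Otherwise $\omega<\sigma\le1$. Use the noisy version with $k=\lceil1/\omega\rceil$ and $\epsilon=h/4$. Then
\[
\alpha:=8\epsilon/\sigma\le\omega/(2\sqrt d\,\sigma)\le\tfrac12,
\]
so $\epsilon\le\sigma/16$. At $(z,\pm\tau)$, a flip exchanges the Bernoulli laws with parameters $(1\pm\alpha)/2$. Their Kullback--Leibler divergence is $\alpha\log\frac{1+\alpha}{1-\alpha}\le4\alpha^2$. The divergence between the two laws of the dataset is therefore at most
\[
\frac m{|\cZ|}\,4\alpha^2\le\frac{m\,\omega^{d+2}}{d\,\sigma^2}=\frac1d.
\]
Pinsker's inequality bounds the total variation by $1/\sqrt{2d}\le\frac12$. Here $\epsilon p\gtrsim t\omega$.

\medskip
The largest of the four terms of $\Psi$ is at least $\Psi/4$. So \eqref{eq:assouad} gives the lower bound $a\gamma L_r\Psi$ with $\Pi$ the class of all stationary policies.

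\subsection{The horizon factor}
From each MDP of Appendix~\ref{app:all} we build a second one that repeats the decision at every step. Its state space is $\cY$, with uniform initial distribution. Its action space is the state-action space $\cX$ of the first MDP. Set $T'(\cdot|y,x)=T(\cdot|x)$ and $r'(y,x)=L_ry$. For a policy $\pi$ of the first MDP, let $\pi'$ ignore its state and draw its action from the law $q_\pi(s,a)=p_0(s)\pi(a|s)$. Let $\Pi$ consist of all such $\pi'$. This class does not depend on $\theta$.

The kernel $T'$ is $1$-Lipschitz, and $V^{\pi'}(y)$ equals $L_ry$ plus a constant. The space $\cY\times\cX$ has diameter less than $1$, and $\kappa=36$ suffices. So both assumptions hold. Since $\cY$ is symmetric, comparison with \eqref{eq:ret} shows that $\pi'$ has return $c\,\eta(\pi)$. Its occupancy is the product $\varrho_\pi\otimes q_\pi$, where
\[
\varrho_\pi=(1-\gamma p)\,\mathrm{Unif}(\cY)+\gamma p\,\varrho_\pi^{\cZ}
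\]
and $\varrho_\pi^{\cZ}$ is the law of the outcome that $\pi$ produces from a uniform context.

We check \eqref{eq:class} for the images of $\pi^*$ and $\pi^\beta$. In Case 1 the occupancies are again within $\tau+\epsilon$ in $W_1$. In Case 2 they coincide. In Cases 3 and 4, $p\le\frac14$ and $|\cY|\le3$ give
\[
\varrho_{\pi^*}\le\Big(1+\frac{3p}{1-p}\Big)\varrho_{\pi^\beta}\le2\varrho_{\pi^\beta},\qquad q_{\pi^*}\le\frac K2\,q_{\pi^\beta}.
\]
Each of the two factors differs by at most $2p$ in $L^1$. The occupancies therefore have ratio at most $K$ and $L^1$ distance at most $4p=t$.

In all cases $\varrho_{\pi^\beta}$ does not depend on $\theta$. In Case 1 the data do not depend on $\theta$ either. In Case 2 a sample involves $z$ with probability $1/|\cZ|$. In Cases 3 and 4 its action is one of $(z,\pm\tau)$ with probability $t/(K|\cZ|)$. All the total variation bounds are thus unchanged, and \eqref{eq:assouad} holds with an extra factor $c$. This completes the proof of Theorem~\ref{thm:rate}.\qed

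\section{Proof of Proposition~\ref{prop:vi}}\label{app:vi}
The map $V\mapsto g_V$ is monotone and nonexpansive in the supremum norm. Hence $\mathcal B$ is a monotone $\gamma$-contraction. Its fixed point $U$ is a maximum of $L_r$-Lipschitz functions, so it is $L_r$-Lipschitz. Choosing the sample point nearest to $x$ in the definition of $g_U$ gives
\[
g_U(x)\ge TU(x)-2L_rL_T\dist(x,\cD).
\]
Choosing $\bar s=s$ in the definition of $\mathcal B$ then gives, for every $x=(s,a)$,
\[
r(x)\le U(s)-\gamma TU(x)+2\gamma L_rL_T\dist(x,\cD).
\]
Integrating against $c\rho^\pi$ and using \eqref{eq:flow}, we obtain $\eta(\pi)\le p_0U+C\,\E_{\rho^\pi}\dist(x,\cD)$.

It remains to show that $p_0U\le\eta(\hat\pi)$. Let $\hat{\mathcal B}$ be the operator $\mathcal B$ with $a$ fixed to $\hat\pi(\bar s)$. It is also a monotone $\gamma$-contraction, and $\hat{\mathcal B}U=U$ because $\hat\pi$ is greedy. Put $V=V^{\hat\pi}$. Since $TV$ is $L_rL_T$-Lipschitz and $TV(x_i)=V(s_i')$, we have $g_V\le TV$. Therefore
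\[
(\hat{\mathcal B}V)(s)\le\max_{\bar s}\{V(\bar s)-L_r|s-\bar s|\}=V(s).
\]
Iterating gives $U=\lim_k\hat{\mathcal B}^kV\le V$, and so $p_0U\le\eta(\hat\pi)$.\qed

\end{document}
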